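# A Short Convergence Proof for Frontier Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier search, introduced by Rothfuss, Koenig, Rupenyan and Krause, minimizes a monotone function of two variables under a monotone constraint. Their main theorem states that $3^{\lceil\log_2(1/\epsilon)\rceil}=O(\epsilon^{-1.59})$ queries give relative accuracy $\epsilon$. Its proof enumerates, in three figures, the ways in which consecutive queries split a rectangle. We replace the enumeration by a counting argument that looks at one query at a time. It applies to the same algorithm under the same assumptions, allows arbitrary tie-breaking, and gives the better rate $O(\epsilon^{-1}\log(1/\epsilon))$. The explicit count follows for all sufficiently small $\epsilon$, and up to an absolute factor for all $\epsilon$. Some such qualification is necessary: with the tie-breaking used in the original proof, the count is false at $\epsilon=1/4$.

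## 1 Introduction

Safe Bayesian optimization depends on confidence intervals that are both reliable and narrow. Rothfuss et al. [1] obtain them by tuning two kernel hyper-parameters, a task they model as monotone optimization under a monotone constraint. Their *frontier search* keeps two staircases around the undecided part of the domain and repeatedly queries a rectangle between them. To bound the number of queries, they argue by cases that three queries halve a rectangle's max-min distance and leave at most three new rectangles. Such a recursion is hard to follow through a run, because rectangles overlap, merge and change shape.

Here, we avoid following rectangles altogether. Every query decides a large area, decides a long piece of the domain's boundary, or shrinks the undecided region below a feasible point by a constant factor in one direction. The first two events can happen only $O(1/\epsilon)$ times, and the third only $O(\log(1/\epsilon))$ times for each of them. The proof needs two elementary lemmas and uses no result of [1].

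## 2 Related Work

**Frontier search.** The algorithm, and the idea of bounding sub-optimality by the distance between the frontiers, are due to [1]. We re-derive that bound in Lemma 1. We know of no other convergence proof for this algorithm.

**Approximating monotone frontiers.** Legriel et al. [2] approximate Pareto fronts with feasibility queries guided by a similar distance, and we borrow their term *knee*. Area serves as a measure of progress in the box algorithm of Hamacher et al. [3] and in the approximation of monotone functions by Gaillard et al. [4]. These two methods use stronger oracles. We solve our area recurrence by taking reciprocals, as in the standard analysis of gradient descent [5].

**Searching sorted matrices.** The classical saddleback search [6, 7] traces a monotone boundary in an $n\times n$ grid with $2n-1$ queries. It solves the optimization problem of [1] with $O(1/\epsilon)$ queries (Proposition 2), but says nothing about the queries that frontier search makes.

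## 3 Problem Statement and Background

### 3.1 Problem Statement

For $a,b\in\mathbb R^2$, we write $a\le b$ or $a<b$ if the inequality holds in both coordinates, and set $[a,b]=\{z: a\le z\le b\}$. Let $s,c:\mathbb R^2\to\mathbb R$ be non-decreasing in this order, and let $s$ be $L$-Lipschitz in the Euclidean norm. A point $z$ is *feasible* if $c(z)\ge1$. We are given a rectangle $\mathcal Z=[z^l,z^u]$, with $z^l<z^u$, that contains a solution $z^*$ of
$$\min_z\ s(z)\quad\text{s.t.}\quad c(z)\ge 1 .$$
Let $D=\|z^u-z^l\|$, and let $P\le\sqrt2D$ be the width plus the height of $\mathcal Z$. For $0<\epsilon\le1$, the goal is a feasible point $\hat z$ with
$$s(\hat z)-s(z^*)\le LD\epsilon. \tag{1}$$
Throughout, $m=\lceil\log_2(1/\epsilon)\rceil$.

Theorem 1 of [1] prints the tolerance as $LD(1/\epsilon)$. That inequality already holds for $\hat z=z^u$, before any query, so we work with the intended tolerance (1).

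### 3.2 The Frontier Search Method

The algorithm starts from $\mathcal Q^u=\{z^u\}$ and $\mathcal Q^l=\{z^l\}$. It adds feasible queries to $\mathcal Q^u$ and infeasible ones to $\mathcal Q^l$. Define
$$U=\bigcup_{u\in\mathcal Q^u}\{z\in\mathbb R^2:z\ge u\},\qquad V=\bigcup_{v\in\mathcal Q^l}\{z\in\mathbb R^2:z\le v\},\qquad G=\mathcal Z\setminus(U\cup V).$$
Points of $G$ are *undecided*. The upper and lower frontiers are $\mathcal F^u=\mathcal Z\cap\partial U$ and $\mathcal F^l=\mathcal Z\cap\partial V$. The region $\Gamma$ between them is the closure of $G$.

A *knee* is a minimal point of $\Gamma$. A *tip* is a minimal point of $U$, that is, a point of $\mathcal Q^u$ that survives pruning. The *corners* of $\mathcal F^u$ are:

- the tips;
- the *joins*, which are the coordinatewise maxima of two consecutive tips;
- the two *end points* $(\min u_1,\,z^u_2)$ and $(z_1^u,\,\min u_2)$, with minima taken over all tips $u$.

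**Definition 1 (Admissible rectangle).** A rectangle $R=[a,b]\subseteq\Gamma$ with $a<b$ is admissible if $a$ is a knee, $b$ is a corner, and no tip lies in the relative interior of its top or right side. Its *score* is the max-min distance
$$d_R=\max_{z\in\Gamma\cap R}\operatorname{dist}(z,\mathcal F^u\cap R).$$

**Algorithm 1 (Frontier search [1]).** In each iteration:

1. Select an admissible rectangle $R$ of largest score. Call this score $\sigma$.
2. Take as candidates the center of $R$ and the midpoints of its top and right sides, omitting those on a frontier.
3. For each candidate, compute $d_R$ after a feasible and after an infeasible answer. Query a candidate for which the larger value is smallest, and update $\mathcal Q^u$ or $\mathcal Q^l$.

Return $\hat z=\arg\min_{u\in\mathcal Q^u}s(u)$.

This follows Appendix C of [1], with three points of notation made definite. The formula printed there for a join has its indices exchanged, which would put the point off the frontier. The region $\Gamma$ is closed and has no zero-width pieces, in agreement with the outer corner points defined there. Rectangles run from a lower left knee to an upper right corner, as the names of the candidates presuppose.

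## 4 Bounding the Number of Queries

All proofs for this section are in Appendix A.

### 4.1 Measuring progress: Error and area

A small score certifies a good solution. It also forces the undecided region to be thin.

**Lemma 1.** At the start of every iteration,
$$s(\hat z)-s(z^*)\le L\sigma\qquad\text{and}\qquad \operatorname{area}(G)\le P\sigma .$$

The score may go up from one iteration to the next, but $s(\hat z)$ cannot. Hence it suffices to bound the time until the score first drops to $\epsilon D$ or below.

### 4.2 Counting three kinds of queries

We need only the following consequence of the query rule.

**Lemma 2.** Let $R=[a,b]$ be the selected rectangle. The query is of one of three kinds:

- *Center query:* it is the center of $R$, and $\operatorname{area}(R)\ge\sigma^2/2$.
- *Edge query:* $b$ is not a tip, and the query bisects an undecided open segment of length $\sigma$ on the top or right edge of $\mathcal Z$.
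- *Slide:* $b$ is a tip, and the query bisects a top or right side of $R$ of length at least $\sigma/\sqrt2$.

Center queries use up area, and edge queries use up boundary length. A slide may do neither, but it creates no additional tip. It shortens the horizontal or vertical reach of the undecided region below an existing tip by a constant factor, whatever the answer. Adding up the three counts gives the main result.

**Theorem 1.** For every $0<\epsilon\le1$ and every way of breaking ties, Algorithm 1 satisfies (1) after at most
$$K(\epsilon)=\frac{27\,(4m+3)}{\epsilon}=O\!\left(\frac1\epsilon\log\frac2\epsilon\right)$$
iterations, and at all later times. In particular, $K(\epsilon)\le132\cdot3^m=O(\epsilon^{-1.59})$ for all $\epsilon$, and $K(\epsilon)\le3^m$ whenever $m\ge19$.

## 5 Examining the Explicit Count

The count $3^m$ does not hold for every $m$. On a square whose upper right vertex is a tip, the three candidates tie. The proof in [1] takes the center first, since it requires a feasible first answer to halve the score.

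**Proposition 1.** If ties between candidates are broken in favor of the center, there is an instance on which Algorithm 1 violates (1) for $\epsilon=1/4$ after $3^m=9$ iterations.

Two steps of the original argument need care. First, three queries per rectangle over $m$ rounds add up to $3+9+\dots+3^m$ rather than $3^m$. Second, three queries need not halve a score. If an $8\times1$ rectangle has its top and right sides on $\mathcal F^u$, only centers can be queried, and three infeasible answers leave a unit square with the same score.

If the exact budget matters more than the query rule, saddleback search meets it for every $\epsilon$.

**Proposition 2.** Saddleback search finds a feasible point satisfying (1) with at most $2^{m+1}-1\le3^m$ queries.

Both propositions are proved in Appendix B. Neither is used for Theorem 1.

## 6 Summary and Discussion of Limitations

Counting single queries proves the convergence rate of [1] for the unmodified algorithm and improves it to nearly linear in $1/\epsilon$. The constants are crude, however. We prove the exact count $3^m$ for Algorithm 1 when $m\ge19$, and refute it for $m=2$ with center-first ties. We do not settle it for $m=1$ or $3\le m\le18$, nor for $m=2$ under other tie rules. We also leave open whether the logarithm in Theorem 1 can be removed.

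## A Convergence of Frontier Search

The axis-parallel lines through the queries cut $\mathcal Z$ into cells, and $\Gamma$ is the union of the closed cells with undecided interior. So a knee $a$ is the lower left vertex of such a cell. In particular, $a\notin U$, $a<z^u$, and no point $z>a$ lies in $V$. Also, no point $z<b$ lies in $U$ when $b\in\mathcal F^u$. Hence the interior of an admissible rectangle is undecided.

### A.1 Proof of Lemma 1

Let $a$ be a knee. If $a<u$ for a tip $u$, then $[a,u]$ meets $U$ only in $u$. It is therefore admissible with score $\|u-a\|$, which shows that
$$\|u-a\|\le\sigma\qquad\text{for every knee $a$ and tip $u$ with $a<u$.}\tag{2}$$

If there is no such tip, every tip has either $u_1\le a_1$ or $u_2\le a_2$, but not both. Let $b_2$ be the least $u_2$ in the first group and $b_1$ the least $u_1$ in the second, using the corresponding coordinate of $z^u$ if a group is empty. Then $b>a$ is a join or an end point, and $[a,b]$ is admissible.

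In both cases $\operatorname{dist}(a,U)\le\sigma$. Every point of $\Gamma$ dominates a knee and $U$ is upward closed, so
$$\operatorname{dist}(z,U)\le\sigma\qquad\text{for all }z\in\Gamma\cup U.\tag{3}$$

*Error.* We have $z^*\in\Gamma\cup U$. Indeed, the feasible point $z^*$ can lie in $V$ only if $z^*=z^l$, and then $V\cap\mathcal Z=\{z^l\}$, so the closed set $\Gamma\cup U$ covers $\mathcal Z$. By (3), some $p\in U$ is within $\sigma$ of $z^*$. As $p$ dominates a tip, $s(\hat z)\le s(p)\le s(z^*)+L\sigma$.

*Area.* By (3), $z+(\sigma,\sigma)\in U$ for all $z\in G$. Use the area-preserving coordinates $(z_1-z_2,\,z_2)$. The first ranges over an interval of length $P$, and for each of its values the section of $G$ has length at most $\sigma$. ∎

### A.2 Proof of Lemma 2

Let $R$ have width $w$ and height $h$, and put $\rho=\sqrt{w^2+h^2/4}$.

*The corner $b$ is a tip.* Then $R\cap U=\{b\}$, all three candidates are allowed, and $\sigma^2=w^2+h^2$. If $w=h$, each candidate is a center query or a slide. Otherwise, assume $w>h$ by symmetry.

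An infeasible center leaves a score of at least $\rho$, as seen from the midpoint of the left side. So does a feasible right midpoint, as seen from $a$. Either answer at the top midpoint leaves at most $\max\{w,\sqrt{w^2/4+h^2}\}<\rho$. Hence the top midpoint is chosen, and this is a slide.

*The corner $b$ is a join.* No tip lies inside the top or right side, so both sides lie entirely on $\mathcal F^u$. The center is the only candidate, and $\sigma\le\min\{w,h\}$. This is a center query.

*The corner $b$ is any other end point.* By symmetry, let $b=(z_1^u,\min u_2)$. Then $R\cap U$ is exactly the top side, and $\sigma=h$. The candidates are the right midpoint, which is an edge query, and the center.

The right midpoint leaves a score of at most $\rho$ if feasible, and $h/2\le\rho$ if infeasible. An infeasible center leaves $h$, as seen from the lower right vertex. So the center is chosen only if $h\le\rho$. This gives $w\ge h/2$, and hence $wh\ge\sigma^2/2$. ∎

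### A.3 Proof of Theorem 1

Put $\delta=\epsilon D$, and suppose that $\sigma>\delta$ in each of the first $N$ iterations. By Lemma 1, it suffices to show $N<K(\epsilon)$. We count these iterations by kind.

**Center queries.** Let $A_j$ be the area of $G$ just before the $j$-th center query. Either answer decides a quarter of $R$. By Lemmas 1 and 2, this removes an area of at least
$$\sigma^2/8\ \ge\ \max\{\delta,\,A_j/P\}^2/8 .$$
Therefore $1/A_{j+1}-1/A_j\ge(A_j-A_{j+1})/A_j^2\ge1/(8P^2)$. Since $A_1\le P^2$, we get $A_j\le8P^2/j$. So fewer than $8P/\delta$ center queries start with $A_j>P\delta$. At most $8P/\delta$ more can follow, as each removes at least $\delta^2/8$. There are thus fewer than $16P/\delta$ center queries.

**Edge queries.** Each decides a new segment of length more than $\delta/2$ on two edges of total length $P$. There are fewer than $2P/\delta$ of them.

**Slides.** Place a token on $z^u$, and a new token on each feasible center or edge query. Charge a slide in $[a,b]$ to the token on $b$. If its query $q$ is feasible, then $q$ replaces $b$ as a tip, and we move the token to $q$. Thus every tip carries a token, and fewer than $18P/\delta+1$ tokens are ever placed.

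Define the horizontal *reach* of a token at $u$ as
$$r=\sup\{u_1-z_1:\ z\in G,\ z<u\},$$
with $\sup\emptyset=0$. It is at most $D$. It never increases, because $G$ shrinks and tokens move only left or down.

Consider a slide that bisects a top side of length $w$. Just before it, the charged token satisfies
$$w\le r\le\sigma\le\sqrt2\,w .$$
The first inequality holds because the interior of $R$ is undecided. The second follows from (2), because every undecided point dominates a knee. The third is Lemma 2.

The slide lowers $r$ by at least $w/2$. If $q$ is feasible, the token moves left by $w/2$. If $q$ is infeasible, every remaining undecided $z<b$ has $z_1>q_1$, so the new reach is at most $w/2\le r-w/2$.

Hence $r$ is multiplied by at most $1-1/(2\sqrt2)<1/\sqrt2$. After $2m+1$ such slides, $r\le2^{-m}D/\sqrt2\le\delta/\sqrt2$, whereas another one would require $r\ge\sigma/\sqrt2>\delta/\sqrt2$. The same argument applies to right sides and vertical reach. Each token is therefore charged at most $4m+2$ times.

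**Total.** Since $P/\delta\le\sqrt2/\epsilon$ and $18\sqrt2+1<27$,
$$N<\Big(\frac{18P}{\delta}+1\Big)(4m+3)<\frac{27(4m+3)}{\epsilon}.$$
Finally, $K(\epsilon)/3^m\le27(4m+3)(2/3)^m$. The right side attains its maximum $132$ at $m=2$, decreases afterwards, and is below $1$ at $m=19$. ∎

## B The Explicit Count

### B.1 Proof of Proposition 1

Take $\mathcal Z=[0,4]^2$, $s(z)=\max\{z_1,z_2\}$ and $c(z)=(z_1+z_2)/5.1$. Then $L=1$, $z^*=(2.55,2.55)$ and $LD/4=\sqrt2$. Up to exchanging the coordinates and reordering within a row, the run is as follows.

| Iterations | Selected rectangles | Score | Queries | Answers |
|---|---|---|---|---|
| 1 | $[0,4]^2$ | $\sqrt{32}$ | $(2,2)$ | infeasible |
| 2 | $[0,4]\times[2,4]$ | $\sqrt{20}$ | $(2,4)$ | feasible |
| 3 | $[2,4]\times[0,4]$ | $4$ | $(4,2)$ | feasible |
| 4–5 | $[0,2]\times[2,4]$, $[2,4]\times[0,2]$ | $\sqrt8$ | $(1,3)$, $(3,1)$ | infeasible |
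| 6–9 | $[0,2]\times[3,4]$, $[1,2]\times[2,4]$, $[2,4]\times[1,2]$, $[3,4]\times[0,2]$ | $\sqrt5$ | $(1,4)$, $(2,3)$, $(3,2)$, $(4,1)$ | infeasible |

In iterations 1, 4 and 5, the rectangle is a square of some side $w$ below a tip. All candidates have worst-case score $\sqrt5\,w/2$, so the center is taken. In iterations 2 and 6–9, the longer side is bisected, as shown in Appendix A.2.

In iteration 3, the only competing rectangle has score $\sqrt8$. The right midpoint has worst-case score $\sqrt8$, against $4$ for the center. During iterations 6–9, the only other admissible rectangles that appear are unit squares of score $\sqrt2$ and the square $[2,4]^2$ of score $2$.

After nine iterations the tips are $(2,4)$ and $(4,2)$. Hence $s(\hat z)-s(z^*)=4-2.55=1.45>\sqrt2$. ∎

### B.2 Proof of Proposition 2

Divide $\mathcal Z$ into $n\times n$ equal cells, with $n=2^m$. Let $g_{ij}$ be the upper right vertex of the cell in column $i$ and row $j$, counted from the lower left. Start at $(i,j)=(1,n)$. Query $g_{ij}$, then decrease $j$ if it is feasible and increase $i$ otherwise. The walk leaves the grid after at most $2n-1$ queries. Return the best feasible query.

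Let cell $(i^*,j^*)$ contain $z^*$. The walk starts in the set $\{i\le i^*,\ j\ge j^*\}$ and eventually leaves it. It cannot leave by increasing $i$, since $g_{i^*j}\ge z^*$ is feasible for $j\ge j^*$. So it finds a feasible point $g_{ij^*}\le g_{i^*j^*}$, and
$$s(\hat z)\le s(g_{i^*j^*})\le s(z^*)+LD/n\le s(z^*)+LD\epsilon. \qquad ∎$$
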